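# On the number of additional continuous variables in compact formulations for the kidney exchange problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The edge formulation for the kidney exchange problem uses only arc variables, but with $n$ pairs and cycles of length at most $k$ it can have about $n^{k+1}$ constraints. Compact formulations avoid this growth by introducing additional variables. We ask how many are needed when the arc variables are the only integer variables.

We show that $n$ additional continuous variables and $O(n^2)$ constraints suffice for every $k$, if large coefficients are allowed. Conversely, for the complete compatibility graph and $8\le k\le n/2$, every formulation with $d\ge1$ additional continuous variables and $m$ constraints satisfies $m\ge(\kappa n/(d\ln(mn)))^{\lfloor k/8\rfloor/2}$, where $\kappa>0$ is an absolute constant. In this range, a compact formulation therefore needs $n^{1-o(1)}$ such variables whenever $k$ tends to infinity, however slowly, and $\Omega(n/\log n)$ when $k\ge\ln n$. The same bounds hold with integer additional variables if the formulation dominates the edge formulation.

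*Keywords:* Kidney exchange, integer programming, compact formulation, additional variables, lower bounds.

## 1. Introduction

A kidney exchange program lets patients with willing but incompatible donors trade those donors along cycles. Since the operations of a cycle are carried out together, its length is limited to some number $k$. The *Kidney Exchange Problem* (KEP) asks for a best collection of disjoint cycles respecting this limit in a pool of $n$ pairs.

The natural decision variables are one per possible transplant. The edge formulation [2, 3] uses no others, and enforces the limit by one constraint for each path of $k$ arcs. Constantino, Klimentova, Viana and Rais [1] gave the first *compact* formulations, whose size is polynomial in $n$ for all $k$. Their edge-assignment formulation adds up to $n^2$ variables, and their extended edge formulation has up to $n^3$. This raises the question of how many variables compactness really costs.

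One might expect the answer to depend mainly on $k$. A violation of the limit is visible on $k$ arcs, and the usual counting argument cannot show that more than about $k$ additional variables are needed (Section 2.2). This paper shows that, for continuous additional variables, the answer is close to $n$ once $k$ is large. Essentially, different cycles cannot share the variables that control their lengths.

More precisely, $n$ continuous variables always suffice (Theorem 1). For the complete graph and $8\le k\le n/2$, a formulation with at most $n^\alpha$ constraints, $\alpha\ge1$ fixed, needs

$$\Omega\big(n^{1-2\alpha/\lfloor k/8\rfloor}/\log n\big)$$

of them (Theorem 2 and Corollary 1). This is already close to $n$ for large constant $k$. The lower bound allows arbitrary real coefficients and asks nothing of the strength of the linear relaxation. Integer additional variables are covered only under the dominance assumption of Corollary 3.

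The paper is organized as follows. Section 2 reviews related work and Section 3 defines the models. The formulation with $n$ additional variables is given in Section 4 and the lower bound in Section 5. Section 6 draws the consequences and Section 7 concludes.

## 2. Literature review

### 2.1. Formulations for the KEP

The edge and cycle formulations are due to [2, 3]. After the compact models of [1], Dickerson et al. [4] found a compact position-indexed formulation with the same linear relaxation bound as the cycle formulation. The half-cycle formulation appears in [5], and [6] compares the sizes of the known models.

Vertex potentials in the style of Miller, Tucker and Zemlin [7] were used for chains by Mak-Hau [8], and Huizinga [9] proposed a formulation of this style with quadratic size for cycles. The model of Section 4 belongs to the same family. It uses discounted potentials so that no integer variable is needed besides the arc variables.

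### 2.2. Lower bounds on the size of formulations

Jeroslow [10] and Kaibel and Weltge [11] bound the number of constraints when there are no additional variables. Conforti, Di Summa and Faenza [12] bound the number of additional variables for unions of polytopes. They use the fact that eliminating $d$ continuous variables from $m$ constraints leaves at most $(m+1)^{d+1}$ constraints. For the KEP, $n^{k+1}$ constraints suffice without additional variables, so for $m\ge n$ this argument cannot prove more than $d\ge k$. Hrubeš and Talebanfard [13] study the same kind of formulation as we do, for general sets of binary vectors. Their lower bound comes from counting and concerns non-explicit sets.

Our proof borrows several ideas. The certificates of Section 5.1 are sparse versions of John's optimality conditions for an inscribed ellipsoid [14], and adding and dropping constraints according to a determinant potential comes from Vaidya's cutting plane method [15]. The pools of Section 5.2 encode a distinctness condition, related to the one shown in [11] to be hard without additional variables. As in [13], we count sign patterns with Warren's theorem.

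## 3. Problem definition and formulation

Let $G=(V,A)$ be a directed graph without loops, with $V=\{1,\dots,n\}$, and let $k\ge2$. A *packing* is a vector $x\in\{0,1\}^A$ satisfying

$$\sum_{j:(j,i)\in A}x_{ji}=\sum_{j:(i,j)\in A}x_{ij}\le1\qquad\forall i\in V.\tag{1}$$

It is the incidence vector of a set of vertex-disjoint cycles. A packing is *feasible* if all its cycles have length at most $k$. The KEP maximizes $\sum w_{ij}x_{ij}$ over feasible packings. The edge formulation adds to (1) the constraints

$$\sum_{(i,j)\in P}x_{ij}\le k-1\qquad\text{for all paths }P\text{ with }k+1\text{ distinct vertices}.\tag{2}$$

**Definition.** A *$(d,m)$-formulation* for $(G,k)$, with $d,m\ge1$, is a system

$$s_r(x,y):=f_r(x)-\langle c_r,y\rangle\ge0\qquad r=1,\dots,m,\tag{3}$$

where the $f_r$ are affine functions and $c_r\in\mathbb R^d$, such that a packing $x$ is feasible if and only if (3) has a solution $y\in\mathbb R^d$.

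Constraints (1) and the binary restrictions on $x$ are not counted in $m$. An equation counts as two constraints. A model with fewer than $d$ additional variables is included by adding unused ones.

## 4. A compact formulation with $n$ additional variables

Put $\gamma_j=2^{(k+1)j}$ and associate a continuous variable $y_j$ with each vertex $j$. Consider the constraints

$$y_j\le\gamma_j+\tfrac12y_i+2\gamma_n(1-x_{ij})\qquad\forall(i,j)\in A,\tag{4a}$$

$$y_j\ge\gamma_j/(1-2^{-k})\qquad\forall j\in V.\tag{4b}$$

By (4a), each vertex on a cycle adds its own amount $\gamma_j$ and passes on half of its total. Constraints (4b) require that enough of this amount comes back.

**Theorem 1.** *For every $G$ and $k$, constraints (4a)–(4b) form an $(n,|A|+n)$-formulation.*

*Proof.* Let $x$ be feasible. If $j$ is on no cycle, take equality in (4b). Otherwise let $j_t$ be the vertex $t$ steps before $j$ on its cycle, and put $y_j=\sum_{t\ge0}2^{-t}\gamma_{j_t}$. On a cycle of length $p\le k$ we have $y_j\ge\gamma_j/(1-2^{-p})$, which gives (4b). Constraint (4a) is an equality on selected arcs, and it holds on the others because $0\le y\le2\gamma_n$.

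Now suppose $x$ has a cycle of length $p>k$ and $y$ satisfies (4a)–(4b). Let $j$ be the largest vertex of the cycle and put $\varepsilon=2^{-k-1}$. Applying (4a) once around the cycle gives

$$y_j\le\gamma_j+\sum_{t=1}^{p-1}2^{-t}\gamma_{j_t}+2^{-p}y_j\le(1+\varepsilon)\gamma_j+\varepsilon y_j.$$

Hence $y_j\le\gamma_j(1+\varepsilon)/(1-\varepsilon)<\gamma_j/(1-2\varepsilon)$, contradicting (4b). □

The coefficients have $O(nk)$ bits, so this model is of theoretical rather than computational interest.

## 5. A lower bound for all formulations

**Theorem 2.** *There is an absolute constant $\kappa>0$ such that, for $8\le k\le n/2$, every $(d,m)$-formulation for the complete directed graph on $n$ vertices satisfies*

$$m\ge\Big(\frac{\kappa n}{d\ln(mn)}\Big)^{\lfloor k/8\rfloor/2}.$$

We first show that, near a typical feasible packing $x$, the additional variables can be replaced by affine functions of the arc variables. Constraints (3) must then separate infeasible packings near $x$ from their feasible neighbours without further help. For suitable pools this gives a short description of $x$, which is impossible if $d$ and $m$ are both small.

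Fix a $(d,m)$-formulation and write $h=d\ln(mn)$. We make two harmless changes to it.

First, add a small positive constant to every $f_r$. By Farkas' lemma, each of the finitely many infeasible packings is still rejected by these $m$ constraints. Second, append $2d$ constraints $K\pm y_i\ge0$ with $K$ large. There are now $\bar m=m+2d$ constraints, and each feasible packing has a solution $y$ satisfying all of them strictly.

### 5.1. Replacing the additional variables by affine functions

**Lemma 1.** *To each feasible packing $x$ one can assign vectors $\lambda,\pi\in\mathbb R^{\bar m}_+$, each with at most $41d$ nonzero entries, with the following properties. Let $-g(x)$ be the linear part of $\sum_r\lambda_rf_r$.*

1. *$\langle g(x),x'-x\rangle\le d$ for every feasible $x'$.*
2. *The matrix $H=\sum_r\pi_rc_rc_r^{\mathsf T}$ is positive definite, so that $y_x(x'):=H^{-1}\sum_r\pi_rf_r(x')c_r$ is an affine function of $x'\in\mathbb R^A$.*
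3. *If $x'$ is feasible and both $\langle g(x),x'-x\rangle$ and $\langle g(x'),x-x'\rangle$ are at least $-1/64$, then $(x',y_x(x'))$ satisfies all the constraints.*

*Proof.* A *certificate* consists of numbers $\lambda_r\ge0$ and vectors $v_r\in\mathbb R^d$ such that

$$\sum_r\lambda_rc_r=0,\qquad |v_r|\le\lambda_r,\qquad M:=\sum_rv_rc_r^{\mathsf T}\text{ is nonsingular}.$$

Its *cost* at $x$ is

$$\Phi(x)=\sum_r\lambda_rf_r(x)-\ln|\det M|+\tfrac1{32}|\operatorname{supp}\lambda|.$$

Note that $\sum\lambda_rf_r(x)=\sum\lambda_rs_r(x,y)$ for every $y$.

Certificates exist: take $\lambda_r=1$ and $v_r=c_r$ on the $2d$ appended constraints. For feasible $x$, a strict solution $y$ shows that the first term of the cost is at least a positive multiple of $\sum\lambda_r$. Also $|\det M|\le(\sum\lambda_r|c_r|)^d$. The cost is lower semicontinuous, with value $+\infty$ when $M$ is singular, so it attains a minimum $F(x)$. Assign to each feasible $x$ one optimal certificate.

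*Optimality conditions.* Scaling the certificate by $\tau>0$ changes its cost by $(\tau-1)\sum\lambda_rf_r(x)-d\ln\tau$. Hence $\sum\lambda_rf_r(x)=d$. Since $\sum\lambda_rf_r(x')\ge0$ for feasible $x'$, property 1 follows.

If $c_r=0$ then $\lambda_r=0$, since otherwise dropping $r$ lowers the cost. For $c_r\ne0$ put

$$\hat c_r=M^{-\mathsf T}c_r,\qquad\beta_r=\hat c_r/|\hat c_r|,\qquad\mu_r=\lambda_r|\hat c_r|,\qquad\pi_r=\lambda_r/|\hat c_r|,$$

and put $\pi_r=0$ otherwise. Replacing $v_r$ by $v'$ multiplies $\det M$ by $1+\langle\hat c_r,v'-v_r\rangle$, so optimality forces $v_r=\lambda_r\beta_r$. From $\sum v_r\hat c_r^{\mathsf T}=I$ and $\sum\lambda_r\hat c_r=0$ we obtain

$$\sum_r\mu_r\beta_r\beta_r^{\mathsf T}=I,\qquad\sum_r\mu_r\beta_r=0,\qquad\sum_r\mu_r=d.\tag{5}$$

Thus $H=M^{\mathsf T}M$, which proves property 2. The definition of $y_x$ says that $\sum\pi_rs_r(x',y_x(x'))c_r=0$. Multiplying by $M^{-\mathsf T}$ gives

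$$\sum_r\lambda_r\,s_r(x',y_x(x'))\,\beta_r=0\qquad\forall x'.\tag{6}$$

*Changing the certificate.* Take a constraint $p$ with $c_p\ne0$ and a number $\omega$ with $|\omega|\le1/8$. For $r$ in $\operatorname{supp}\lambda\cup\{p\}$ define

$$\lambda'_r=\lambda_r\big(1-\omega\langle\beta_r,\beta_p\rangle\big)+\frac{\omega}{|\hat c_p|}\,\mathbf 1_{r=p},\qquad v'_r=\lambda'_r\beta_r,$$

and set all other entries to zero. By (5), $\sum\lambda'_r\hat c_r=0$. The new matrix is $(I+\omega E)M$, where

$$E=\beta_p\beta_p^{\mathsf T}-\sum_r\mu_r\xi_r\beta_r\beta_r^{\mathsf T},\qquad\xi_r=\langle\beta_r,\beta_p\rangle.$$

By (5), $E$ has trace $1$. The squared Frobenius norm of the sum in $E$ is

$$\sum_{r,r'}\mu_r\mu_{r'}\xi_r\xi_{r'}\langle\beta_r,\beta_{r'}\rangle^2\le\sum_{r,r'}\mu_r\mu_{r'}\xi_r^2\langle\beta_r,\beta_{r'}\rangle^2=\sum_r\mu_r\xi_r^2=1.$$

So the symmetric matrix $E$ has Frobenius norm at most $2$. Applying $\ln(1+u)\ge u-u^2$, valid for $|u|\le1/2$, to its eigenvalues gives $\ln\det(I+\omega E)\ge\omega-4\omega^2$.

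Provided $\lambda'_p\ge0$, we therefore have a new certificate. By (6), its cost $\Phi'$ satisfies

$$\Phi'(x')-\Phi(x')\le\frac{\omega\,s_p(x',y_x(x'))}{|\hat c_p|}-\omega+4\omega^2+\frac{|\operatorname{supp}\lambda'|-|\operatorname{supp}\lambda|}{32}.\tag{7}$$

*Property 3.* Evaluating the certificate of $x'$ at $x$ gives $F(x)\le F(x')-\langle g(x'),x-x'\rangle$. Hence the certificate of $x$ satisfies

$$\Phi(x')=F(x)-\langle g(x),x'-x\rangle\le F(x')+\tfrac1{32}.$$

Suppose $s_p(x',y_x(x'))<0$. Then $c_p\ne0$, because $x'$ is feasible. With $\omega=1/8$, inequality (7) gives $\Phi'(x')<\Phi(x')-1/32\le F(x')$, a contradiction.

*Size of the support.* Suppose $0<\mu_p\le1/41$, and take $\omega=-\mu_p/(1-\mu_p)\ge-1/40$. Then $\lambda'_p=0$, so the support shrinks. Property 3 with $x'=x$ shows that $s_p(x,y_x(x))\ge0$. By (7), the cost at $x$ changes by at most $1/40+1/400-1/32<0$, contradicting optimality. All positive $\mu_r$ thus exceed $1/41$, and they sum to $d$. □

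### 5.2. A family of pools

Let $8\le k\le n/2$ and $L=\lfloor k/8\rfloor$. Let $q$ be an integer with $4\le q\le n/8$, and write $[q]=\{1,\dots,q\}$.

A *gadget* has an entry $S$, an exit $S'$, and inner vertices $U_0,\dots,U_q,W_0,\dots,W_q$. Its state is a pair $(a,b)\in[q]^2$:

- the value $a$ selects the arcs $(S,U_a)$, $(W_a,S')$, and $(W_i,U_i)$ for $0\le i\le q$, $i\ne a$;
- the value $b$ selects the arcs $(U_b,W_0)$, $(U_0,W_b)$, and $(U_i,W_i)$ for $1\le i\le q$, $i\ne b$.

If $a\ne b$, the selected arcs form the path $S,U_a,W_a,S'$ of length 3, one 4-cycle, and 2-cycles. If $a=b$, we call the gadget *matched*. The selected arcs then form the path $S,U_a,W_0,U_0,W_a,S'$ of length 5 and 2-cycles.

For $1\le\ell\le L$, a *ring* consists of $2\ell$ gadgets in series, the exit of each being the entry of the next. It is closed by an always selected path of $k-8\ell$ arcs, or by identifying its two ends if $k=8\ell$. A ring has at most $k+4q\ell$ vertices. If $\nu$ of its gadgets are matched, the cycle through its entries has length $k+2(\nu-\ell)$.

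The pool $G_q$ consists of $t$ disjoint rings and isolated vertices, $n$ vertices in all, with the following parameters.

- If $k+4qL\le n$, take $\ell=L$ and $t=\lfloor n/(k+4qL)\rfloor$. Here $k+4qL\le8qL$, because $k\le16L$.
- Otherwise take $t=1$ and $\ell=\lfloor(n-k)/(4q)\rfloor$. Here $(n-k)/(4q)\ge n/(8q)\ge1$.

In both cases $T:=t\ell$ satisfies

$$T\ge\frac n{16q},\qquad t\le1+\frac TL.\tag{8}$$

All in-degrees and out-degrees of $G_q$ are at most $q$.

A choice of states $(a_j,b_j)$ for the $2T$ gadgets gives a packing. It is feasible exactly when no ring has more than $\ell$ matched gadgets. Its incidence vector is a constant plus a sum of vectors, each depending on a single $a_j$ or a single $b_j$. We call the packing *balanced* if every ring has exactly $\ell$ matched gadgets.

A *move* from a balanced packing chooses an unmatched gadget $j'$ and a matched gadget $j$ in the same ring, and a value $b\ne a_j$. It sets $b_{j'}:=a_{j'}$ and $b_j:=b$. The result is again balanced.

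### 5.3. The affine functions survive most moves

From now on the formulation is for a graph on $n$ vertices containing $G_q$, and $d\le n$. Constants in $O(\cdot)$ are absolute.

We use Warren's theorem [16] in the form given in [17]: $N$ real polynomials of degree at most $D\ge1$ in $u\le N$ variables take at most $(8eDN/u)^u$ sign vectors in $\{-,0,+\}^N$. The bound $(8eDN)^u$ therefore holds for all $N,u\ge1$, since for $N<u$ there are at most $3^u$ sign vectors.

The vectors in Lemma 1 have at most $(\bar m+1)^{41d}$ possible supports. This gives the following fact.

**(W)** *Fix at most $mn^2$ polynomials of degree at most $d$ on $\mathbb R^{\bar m}$. On the vectors with at most $41d$ nonzero entries, they take at most $e^{O(h)}$ sign vectors.*

**Lemma 2.** *Let $x$ be a uniformly random balanced packing, and let $x'$ result from a uniformly random move. The probability $\delta$ that $(x',y_x(x'))$ violates some constraint is $O(h/T)$.*

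*Proof.* Pair the gadgets of each ring uniformly at random, obtaining $T$ pairs. Independently for each gadget, choose $a_j$ uniformly in $[q]$ and then $\tilde b_j$ uniformly in $[q]\setminus\{a_j\}$. A uniform vector $\sigma\in\{-1,1\}^T$ decides which gadget of each pair is matched. Unmatched gadgets get $b_j=\tilde b_j$.

The resulting $x$ is a uniform balanced packing, and reversing one uniformly chosen sign is a uniform move. In particular, $(x,x')$ and $(x',x)$ have the same distribution.

Condition on everything except $\sigma$. Then $x=\bar x+\frac12\sum_i\sigma_i\Delta_i$ for fixed vectors $\bar x$ and $\Delta_i$, and reversing $\sigma_i$ adds $-\sigma_i\Delta_i$. Let $N_-$ count the reversals that decrease $\langle g(x),\cdot\rangle$ by more than $1/64$, and let $N_+$ count those that increase it by more than $1/64$. Performing all the latter at once gives a feasible packing, so $N_+\le64d$ by Lemma 1(1).

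The *type* of $g(x)$ records, for each $i$, whether $\langle g(x),\Delta_i\rangle$ is below $-1/64$, above $1/64$, or neither. It is determined by the signs of $2T$ affine functions of $\lambda$. By (W) there are $e^{O(h)}$ types.

The numbers $N_-$ and $N_+$ are functions of the type and of $\sigma$. For a fixed type and uniform $\sigma$, each index of the first two kinds contributes to $N_-$ or to $N_+$ with probability $1/2$, independently. Since $\frac12(\frac32+\frac49)<1$, a fixed type has

$$\mathbb E\,(3/2)^{N_--2N_+}\le1.$$

Summing over all types bounds the same expectation, for the actual type of $g(x)$, by $e^{O(h)}$. Jensen's inequality gives $\mathbb E(N_--2N_+)\le O(h)$, and so $\mathbb EN_-\le128d+O(h)=O(h)$.

Thus $\langle g(x),x'-x\rangle<-1/64$ has probability $O(h/T)$. By symmetry the same holds with $x$ and $x'$ exchanged. Lemma 1(3) completes the proof. □

### 5.4. Counting the constraints

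**Lemma 3.** *There is an absolute constant $C\ge1$ with the following property. Let $8\le k\le n/2$ and $4\le q\le n/8$. If a $(d,m)$-formulation for a graph on $n$ vertices containing $G_q$ satisfies $h\le n/(16Cq^2)$, then $m\ge(q/7)^L$.*

*Proof.* The hypothesis implies $d\le n$. Let $x$ be a uniform balanced packing.

For $r\le m$, the function $s_r(x',y_x(x'))$ is affine in $x'$. On the packings of Section 5.2 it is therefore a constant plus a sum of terms, each depending on a single $a_j$ or a single $b_j$. Let $\varphi_{rj}(b_j)$ be the term depending on $b_j$.

By Cramer's rule, $\det H\cdot(\varphi_{rj}(b)-\varphi_{rj}(b'))$ is a polynomial of degree at most $d$ in $\pi$. As $r,j,b,b'$ vary, we get at most $2mTq^2\le mn^2$ polynomials. Let $\Pi$ be their sign vector. Since $\det H>0$, it determines how every $\varphi_{rj}$ orders $[q]$. By (W), its entropy is $O(h)$; all entropies are in natural units.

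In each ring $i$ choose an unmatched gadget $j'$ uniformly at random. Let $z_i$ be obtained from $x$ by setting $b_{j'}:=a_{j'}$. The packing $z_i$ has a cycle of length $k+2$, so there is an index $r_i\le m$ with

$$s_{r_i}(z_i,y_x(z_i))<0.$$

Let $j$ be a gadget of ring $i$ that is matched in $x$, and let $b\ne a_j$. Setting $b_j:=b$ in $z_i$ gives a packing $x'$ reached from $x$ by a move. If $(x',y_x(x'))$ satisfies all constraints, comparison with $z_i$ shows that

$$\varphi_{r_ij}(b)>\varphi_{r_ij}(a_j).\tag{9}$$

When $j$ is uniform among the $T$ matched gadgets and $b$ is uniform in $[q]\setminus\{a_j\}$, this move is uniform. Hence (9) fails with probability at most $\delta$.

List $[q]$ in increasing order of $\varphi_{r_ij}$, breaking ties by the natural order, and let $\rho_j\ge1$ be the position of $a_j$ in this list. The average of $\rho_j$ over the matched gadgets has expectation at most $1+\delta q$.

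A positive integer random variable with mean $\theta$ has entropy at most $1+\ln\theta$. By concavity of the logarithm, the sequence of the $T$ numbers $\rho_j$, in a fixed order of the gadgets, has entropy at most $T(1+\ln(1+\delta q))$.

Given the set $J$ of matched gadgets, the vector $(a_j)_{j\in J}$ is uniform on $[q]^T$. It can be recovered from $J$, $\Pi$, the indices $r_1,\dots,r_t$ and the numbers $\rho_j$. Therefore

$$T\ln q\le O(h)+t\ln m+T\big(1+\ln(1+\delta q)\big).$$

By (8), $t\ln m\le h+(T/L)\ln m$. Using Lemma 2, we can fix an absolute constant $C\ge1$ such that

$$\delta\le\frac{Ch}T,\qquad\ln q\le\frac{Ch}T+\frac{\ln m}L+1+\ln(1+\delta q).$$

The hypothesis and (8) give $Ch/T\le1/q\le1/4$. Thus $\ln q\le(\ln m)/L+\frac54+\ln2$, and the claim follows because $2e^{5/4}<7$. □

*Proof of Theorem 2.* Take $\kappa=1/(3136C)$ and $q=\lfloor\sqrt{n/(16Ch)}\rfloor$. If $q<4$, then $\kappa n/h<1$ and there is nothing to prove. Otherwise $4\le q\le\sqrt n/4\le n/8$, so Lemma 3 applies. Since $q^2\ge n/(64Ch)$, it gives

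$$m\ge(q/7)^L\ge(\kappa n/h)^{L/2}.\qquad\square$$

## 6. Consequences and comparison of models

The three corollaries concern the complete directed graph on $n$ vertices.

**Corollary 1.** *Fix $\alpha\ge1$ and let $8\le k\le n/2$. Let $d^*$ be the least $d$ for which a $(d,m)$-formulation with $m\le n^\alpha$ exists, with $d^*=\infty$ if there is none. Then*

$$d^*\ge\frac{\kappa\,n^{1-2\alpha/\lfloor k/8\rfloor}}{(\alpha+1)\ln n}.$$

*If $\alpha\ge2$, then also $d^*\le n$. In that case $d^*=n^{1-o(1)}$ whenever $k\to\infty$, and $d^*=\Omega(n/\log n)$ when $k\ge\ln n$.*

*Proof.* The first inequality is a rearrangement of Theorem 2. The second follows from Theorem 1, since $|A|+n=n^2$. If $k\ge\ln n$, then $\lfloor k/8\rfloor\ge k/16$ gives $n^{2\alpha/\lfloor k/8\rfloor}\le e^{32\alpha}$. □

**Remark 1.** *Low density does not remove this cost. For fixed $\alpha\ge1$, $\ln n\le k\le n/2$ and large $n$, there are pools of bounded degree for which every $(d,m)$-formulation with $m\le n^\alpha$ has $d=\Omega(n/\log n)$.*

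*Proof.* Take $G_q$ with a fixed integer $q>7e^{16\alpha}$. Then $(q/7)^L>n^\alpha$, so Lemma 3 forces $h>n/(16Cq^2)$. □

The next result shows that, with substantially fewer than $n$ additional continuous variables, the $n^{\Theta(k)}$ growth of the edge formulation cannot be avoided.

**Corollary 2.** *Fix $0<\varepsilon<1$. For large $n$ and $8\le k\le n^{\varepsilon/4}$, every $(d,m)$-formulation with $d\le n^{1-\varepsilon}$ has $m\ge n^{\varepsilon k/64}$.*

*Proof.* We may assume $m\le n^k$. Then $\kappa n/(d\ln(mn))\ge n^{\varepsilon/2}$ for large $n$. Apply Theorem 2 with $\lfloor k/8\rfloor\ge k/16$. □

Following [1], one model *dominates* another if its linear relaxation gives an upper bound that is at least as tight.

**Corollary 3.** *Consider a mixed-integer model whose solutions project onto the feasible packings, with objective $\sum w_{ij}x_{ij}$. Suppose it has $d\ge1$ additional variables, integer or continuous, and $m$ constraints, including bounds. If it dominates the edge formulation for all weights $w\in\{0,1\}^A$, then the lower bounds of Theorem 2 and Corollaries 1 and 2 hold for it.*

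*Proof.* It suffices to show that its linear relaxation is a $(d,m)$-formulation. The relaxation accepts every feasible packing. Suppose it also accepts a packing containing a cycle $Z$ of length $|Z|>k$. Give weight 1 to the arcs of $Z$ and weight 0 to all others. The relaxation then has value at least $|Z|$. By (2), the relaxation of the edge formulation has value at most $|Z|-1$. This contradicts dominance. □

Since the cycle formulation dominates the edge formulation [2], Corollary 3 includes every model that is as strong as the cycle formulation for all such weights. If a model has no explicit arc variables, they can be introduced by $|A|$ defining equations.

## 7. Conclusions

When only the arc variables are integer, $n$ additional variables are enough to make a formulation of the KEP compact. For $k\le n/2$ tending to infinity, $n^{1-o(1)}$ of them are necessary in the worst case, and for $k\ge\ln n$ the two bounds differ by a factor $O(\log n)$.

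The results have limits. The constants are not optimized, and the lower bound says nothing about the values $3\le k\le6$ tested in [1]. It also does not cover general models that rely on the integrality of their additional variables, as the two formulations of [1] are designed to do. Whether such variables allow a substantial saving for short cycles remains open. It is also open whether the logarithmic gap can be closed, and whether $O(n)$ continuous variables suffice with polynomially bounded coefficients.
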